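\documentclass[aps,pre,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Fastest coordination of selfish agents in the minority game\\ when only the winning side is announced}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the repeated minority game in which $N$ identical agents cannot communicate and are told each day only which side won. We give a strategy against which no agent can raise her expected payoff on any single day, whatever plan she adopts. It is therefore an equilibrium for all planning horizons and discount factors at once. Each agent randomizes until her first win and never moves afterwards. The minority reaches its largest possible size, and keeps it, after $\frac12\log_2N+O(1)$ days on average. No common strategy, selfish or not, is faster by more than $O(1)$ days. More generally, let the two sides have capacities $L$ and $M$, with $N=L+M+1$, and rewards in a fixed ratio $(1-q):q$. For any fixed horizon, the least mean coordination time of a symmetric equilibrium is $\log_2\min(L,M)/(2H(q))+O(1)$, where $H$ is the binary entropy. This is slower than the cooperative optimum by the factor $1/H(q)$. Under our strategy one agent never wins. In the standard game, rare restarts make all long-run winning frequencies equal and keep the equilibrium property, with a mean loss of $O(\sqrt N\log^2t)$ wins in $t$ days.
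\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game (MG) of Challet and Zhang \cite{cz}, which grew out of Arthur's El Farol problem \cite{arthur}, an odd number $N$ of agents choose every day between two sides. The smaller group wins, and the name of the winning side is the only public information. Random choice leaves the minority short of its maximum size by an amount of order $\sqrt N$. Much of the interest in the game comes from asking how far agents can reduce this waste without talking to each other \cite{book}.

Dhar, Sasidevan and Chakrabarti \cite{dsc} showed that selfish agents can do very well if the exact attendance is announced. In their strategy winners stay, and losers shift with a probability chosen so that cheating does not improve the next day's payoff. The waste falls to order one in about $\log\log N$ days. (Even-Dar and Mansour \cite{edm} found a similar rate for selfish load balancing.) The authors of \cite{dsc} stressed that the extra information is important for their strategy, and they asked what agents would do if they planned $n>1$ days ahead. They also met a trap: once the split is as even as possible, the losing half has no incentive to move. Later work escaped the trap by replacing the Nash condition with co-action equilibrium \cite{sd,rd}. That work also uses the attendance.

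Less is known for the original one-bit announcement. The win-stay lose-shift rule of Reents, Metzler and Kinzel \cite{rmk} brings the waste to order one in a time of order $\sqrt N$. Biswas \emph{et al.}\ \cite{biswas} found that annealing the shift probability reduces this time to order $\log N$. In both cases the probabilities are prescribed, and are not derived from the agents' interests. The equilibria of a single round are classified in \cite{kv}. Renault, Scarlatti and Scarsini \cite{rss} proved folk theorems for the repeated one-bit game. These concern patient players who may be given different strategies, so that the problem of breaking the symmetry does not arise. That problem has been studied in other repeated games \cite{ch,bhaskar,kpr,cf}, with equilibria that in general depend on the discount factor.

In this paper we determine how fast identical selfish agents can coordinate on one bit a day. We construct a strategy under which the equilibrium condition holds separately for every day. So the agents need not have the same horizon, or know each other's horizons. Within a natural class of win-stay strategies it is the only equilibrium, whatever the horizon. It removes all waste after $\frac12\log_2N+O(1)$ days on average, and even agents who cooperate fully cannot improve on this by more than a constant. This answers the question of \cite{dsc} about $n$-day horizons in the one-bit game. Our results do not cover the game with announced attendance.

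We also allow unequal capacities and rewards, and here selfishness has a price. If the rewards are in the ratio $(1-q):q$, then in every equilibrium with a fixed horizon the announcement behaves like a coin of bias $q$ until coordination is almost complete. It carries only $H(q)$ bits a day, and the time needed grows by the factor $1/H(q)$. Our strategy attains this bound up to an additive constant.

Several ingredients come from earlier work. Fixing the shift probability by an indifference condition is the idea of \cite{dsc}. Sorting anonymous agents by comparing private random numbers with public thresholds is standard in splitting algorithms \cite{cap,aps}. For equal rewards, our thresholds are close to Horstein's bisection at the posterior median \cite{horstein}. The lower bound uses the known principle that an agent who is rarely pivotal behaves almost myopically \cite{flp,ans}. To our knowledge, the day-by-day equilibrium property and the matching bounds on the time are new.

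Section \ref{model} defines the game and the strategy. Section \ref{stable} proves stability and uniqueness. Section \ref{fast} bounds the time and the waste, and Section \ref{limits} gives the matching lower bounds. Section \ref{fair} deals with fairness, and Section \ref{disc} discusses what remains open. Some elementary estimates are collected in the Appendix.

\section{Definition of the model}\label{model}

There are two restaurants, A with $L\ge1$ seats and B with $M\ge1$ seats, and $N=L+M+1$ agents. On each day $t=1,2,\dots$ every agent goes to one of them. Exactly one restaurant is then within its capacity, and we say that it \emph{wins}. If A wins, each of its customers gets $1-q$. If B wins, each of its customers gets $q$. Everyone else gets $0$. Here $0<q<1$, and only the name of the winner is announced. The standard MG is the case $L=M$, $q=1/2$. Unequal capacities were considered in \cite{johnson}.

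The \emph{waste} $W_t$ is the number of empty seats in the winning restaurant on day $t$. A day with $W_t=0$ is called \emph{perfect}. Let $T_0$ be the first perfect day, and let $T\ge T_0$ be the first day from which all days are perfect. We write
\begin{equation}
S=\min(L,M),\qquad R=\tfrac12\log_2S,\qquad H(q)=-q\log_2q-(1-q)\log_2(1-q).
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

A \emph{history} $h$ is a finite list of announcements, and $|h|$ is its length. The agents have no labels, so they must use a \emph{common strategy}. Agent $i$ has a private random seed $\omega_i$, the seeds are independent and identically distributed, and her choice after $h$ is $x(\omega_i,h)$ for a common function $x$. This covers all rules that use private coins and unlimited memory, because the seed and the history determine her earlier choices and payoffs.

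A \emph{horizon} is a sequence of weights $d_0=1$, $d_1,d_2,\ldots\ge0$ with $D=\sum_sd_s<\infty$. On day $t$ an agent wants to maximize
\begin{equation}\label{obj}
\sum_{s\ge0}d_s\,\E[\text{her payoff on day }t+s].
\end{equation}
Examples are the sum over the next $n$ days, for which $D=n$, and geometric discounting. A common strategy is a \emph{$d$-equilibrium} if, for every $t$, no agent can increase (\ref{obj}) by following it before day $t$ and changing her plan from then on. The new plan may depend on everything she has seen.

We call a common strategy \emph{horizon-free} if no plan at all gives a single agent a larger expected payoff on any one day. Such a strategy is a $d$-equilibrium for every $d$, and it remains an equilibrium if each agent has her own horizon.

We now describe a class of strategies. Each agent draws a seed $U_i$ uniformly from $(0,1)$. All agents keep track of an interval $(l,r)$, which is $(0,1)$ at the start. After history $h$ they use a threshold $\theta=\theta(h)\in[l,r]$. Agent $i$ goes to A if $U_i<\theta$, and to B otherwise. If A wins, $l$ is replaced by $\theta$. If B wins, $r$ is replaced by $\theta$. We ignore ties, which have probability zero.

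The agents with $U_i<l$ are those who have already won in A, and they go there for ever. Those with $U_i>r$ have won in B and stay there. The rest have never won, and each of them goes to A with probability $(\theta-l)/(r-l)$. We call this a \emph{win-once-stay} strategy. Agents who have never won have all made the same choices. So every common strategy in which an agent stops moving at her first win is of this form.

It remains to choose the thresholds. Let $F$ and $G$ be the distribution functions of the $L$-th and the $(L+1)$-th smallest of $N-1$ independent uniform numbers. Put
\begin{equation}
w_A(h)=(1-q)\,[F(r)-F(\theta)],\qquad w_B(h)=q\,[G(\theta)-G(l)].
\end{equation}
The \emph{bisection rule} is the win-once-stay strategy whose thresholds solve
\begin{equation}\label{rule}
w_A(h)=w_B(h).
\end{equation}
Since $F$ and $G$ are continuous and strictly increasing, the solution is unique, lies strictly between $l$ and $r$, and depends continuously on them.

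For example, in the standard MG with $N=3$ we have $F(x)=2x-x^2$ and $G(x)=x^2$. The first threshold is $1/2$. If A wins, the next is $5/8$, so a loser shifts with probability $1/4$. An agent's chances of winning on the first three days are $1/4$, $9/32$ and $1233/4096$, and they tend to the maximum $1/3$.

\section{Stability against deviations at every horizon}\label{stable}

Consider one agent, Alice, and suppose that the others use a win-once-stay strategy. A \emph{pure plan} of Alice specifies her choice after every history. Any plan is a mixture of pure plans, drawn independently of the others' seeds. The \emph{contribution} of $h$ is her expected payoff on day $|h|+1$, counted only on the event that $h$ occurs. Her expected payoff on day $t$ is the sum of the contributions of the histories of length $t-1$.

\begin{lemma}\label{key}
If a pure plan chooses A after $h$, the contribution of $h$ is at most $w_A(h)$. Equality holds if, along $h$, the plan has never won in B. The same is true with A and B exchanged.
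\end{lemma}

\begin{proof}
Let $a<b$ be the $L$-th and $(L+1)$-th smallest seeds of the other agents. Their distribution functions are $F$ and $G$. On a day with threshold $\theta'$ there are three cases.
\begin{itemize}
\item If $\theta'<a$, at most $L-1$ others go to A, and A wins whatever Alice does.
\item If $\theta'>b$, at least $L+1$ others go to A, and B wins whatever she does.
\item If $a<\theta'<b$, exactly $L$ others go to A, and the restaurant she chooses loses.
\end{itemize}
Thus B can win only if $a<\theta'$, and A can win only if $\theta'<b$. So if $h$ occurs, its interval satisfies $a<r$ and $l<b$, whatever Alice has done. To win in A on the next day she needs $\theta<a$ as well. The event that $h$ occurs and she then wins in A is therefore contained in $\{\theta<a<r\}$, which has probability $F(r)-F(\theta)$.

Conversely, suppose that $\theta<a<r$ and that the plan has never won in B along $h$. We check, one day after another, that $h$ occurs. On a day when $h$ lists A, the threshold is at most $l$, hence below $a$, and A does win. On a day when $h$ lists B, the threshold is at least $r$, hence above $a$. At least $L$ others go to A on that day. So does Alice, since she has never won in B, and so B does win. After $h$ she wins in A because $\theta<a$.

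For the choice B, the same argument applies with the event $\{l<b<\theta\}$.
\end{proof}

\begin{theorem}\label{eq}
Let $L,M\ge1$ and $0<q<1$.

(a) The bisection rule is horizon-free.

(b) For every horizon $d$, it is the only win-once-stay strategy that is a $d$-equilibrium.
\end{theorem}

\begin{proof}
(a) By (\ref{rule}) and Lemma \ref{key}, every pure plan earns at most $\sum_{|h|=t-1}w_A(h)$ on day $t$, and hence so does every mixture. If Alice follows the rule, with any seed, she never chooses one restaurant after winning in the other. Equality then holds in Lemma \ref{key} for every $h$, and she attains the bound on every day.

(b) Take a win-once-stay $d$-equilibrium and a history $h_0$ whose interval $(l,r)$ is not empty. Suppose that Alice has not yet won at $h_0$. For any $u\in(l,r)$ that is not a threshold, she can continue as if her seed were $u$. By Lemma \ref{key}, her objective is then proportional to
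\begin{equation}
\Phi(u)=\sum_{h}d_{|h|-|h_0|}\Big[w_A(h)\one\{u<\theta(h)\}+w_B(h)\one\{u>\theta(h)\}\Big],
\end{equation}
where $h$ runs over $h_0$ and its continuations. Histories of equal length have disjoint intervals, and $D<\infty$, so the series converges uniformly. The strategy itself gives her the average of $\Phi$ over $(l,r)$. In equilibrium, therefore, $\Phi$ is almost everywhere equal to the best value she can obtain.

Suppose that $\theta(h_0)=l$. Every continuation with $\theta(h)=l$ has $w_B(h)=0$. So as $u\downarrow l$, $\Phi(u)$ tends to the sum of $d_{|h|-|h_0|}w_A(h)$ over those $h$ with $\theta(h)>l$. By Lemma \ref{key}, going to A for ever earns the same sum over all $h$. This is larger by at least $w_A(h_0)>0$, a contradiction. Hence $\theta(h_0)>l$, and in the same way $\theta(h_0)<r$.

By induction, every threshold lies strictly inside its interval, so all thresholds are distinct. Then $\Phi$ has a jump of size $w_B(h_0)-w_A(h_0)$ at $\theta(h_0)$. The jump must vanish, which is (\ref{rule}).
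\end{proof}

No threats are involved in this equilibrium. The event $l<a<b<r$ has positive probability and produces the history $h$ whatever Alice does, so the others can never detect a deviation.

The proof of (a) uses only the distributions of $a$ and $b$. It therefore applies when $L$ is random, fixed in time and unknown to the agents, with $F$ and $G$ averaged over $L$. Suppose that $L$ is uniform on $\{0,\dots,N-1\}$, with $a=0$ when $L=0$ and $b=1$ when $L=N-1$. Then both averaged densities equal $(N-1)/N$ on $(0,1)$. For equal rewards, (\ref{rule}) becomes $\theta=(l+r)/2$. In that game the rule ``toss a fair coin until you win, then stay'' is horizon-free for every $N$.

\section{Time needed to reach a perfect split}\label{fast}

Let all agents follow the bisection rule, and let $Z$ be the $(L+1)$-th smallest of the $N$ seeds. Restaurant A wins exactly when $\theta<Z$, so the announcements perform a search for $Z$. Write $I_t=(l_t,r_t)$ for the interval after $t$ days, and $\theta_t$ for the threshold computed from it, which is used on day $t+1$. These are functions of $Z$, and $Z\in I_t$. The waste $W_{t+1}$ is the number of seeds strictly between $\theta_t$ and $Z$.

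The intervals shrink to a point. If they shrank to an interval of positive length, then by continuity $\theta_t$ would converge to an interior point of it. This is impossible, because $\theta_t$ is an endpoint of $I_{t+1}$. Hence $T$ is finite with probability one, for all $L$, $M$ and $q$.

\begin{theorem}\label{up}
For $S\ge8$, the bisection rule satisfies
\begin{equation}
\E T\le\frac{R}{H(q)}+C,\qquad \E\sum_{t\ge1}W_t\le C\sqrt S .
\end{equation}
\end{theorem}

\begin{proof}
Let $k$ be the density of $Z$ and $K$ its distribution function. The usual formula for order statistics gives
\begin{equation}
k(x)=N\binom{L+M}{L}x^L(1-x)^M,\qquad F'=fk,\qquad G'=gk,
\end{equation}
where $f(x)=L/(Nx)$ and $g(x)=M/(N(1-x))$. Define
\begin{equation}
V=f(Z)+g(Z)+\frac1{f(Z)}+\frac1{g(Z)},\qquad \varepsilon=|f(Z)-1|+|g(Z)-1|.
\end{equation}
Let $\cF_t$ be generated by the first $t$ announcements, and write $\E_t$ for expectation given $\cF_t$. Put $V_*=\sup_t\E_tV$ and $\varepsilon_*=\sup_t\E_t\varepsilon$. Since the intervals shrink to $Z$, we have $V\le V_*$. The moment bounds in the Appendix and Doob's maximal inequality give
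\begin{equation}\label{mom}
\E V_*^8\le C,\qquad \E\varepsilon_*^2\le C/S .
\end{equation}

\emph{Step 1: the bias of the announcement.} Let $\one_A$ and $\one_B$ indicate the winner on day $t+1$, and put $q_t=\E_t\one_A$. Equation (\ref{rule}) reads
\begin{equation}\label{rule2}
(1-q)\,\E_t[f(Z)\one_A]=q\,\E_t[g(Z)\one_B].
\end{equation}
Since $q_t-q=(1-q)\E_t\one_A-q\,\E_t\one_B$, subtracting (\ref{rule2}) gives
\begin{equation}\label{bias}
|q_t-q|\le\varepsilon_* .
\end{equation}
We also need to keep $q_t$ away from $0$ and $1$ when $\varepsilon_*$ is large. The function $f$ is decreasing and A wins when $Z>\theta_t$, so $\E_t[f(Z)\one_A]\le q_t\E_tf(Z)\le q_tV_*$. By Cauchy--Schwarz and (\ref{rule2}),
\[
(1-q_t)^2\le\E_t[g(Z)\one_B]\;\E_t[1/g(Z)]\le Cq_tV_*^2 .
\]
In the same way $q_t^2\le C(1-q_t)V_*^2$. Therefore, for all $t$,
\begin{equation}\label{delta}
\delta\le q_t\le1-\delta,\qquad\text{where }\delta=c/V_*^2 .
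\end{equation}
The random variable $\delta$ is a function of $Z$, and $\E\delta^{-4}\le C$.

\emph{Step 2: the rate of the search.} Let $\mu_t=K(r_t)-K(l_t)$. The ratio $\mu_{t+1}/\mu_t$ is $q_t$ or $1-q_t$, according to the winner, so it lies in $[\delta,1-\delta]$. Let $\tau$ be the first $t$ with $\mu_t\le S^{-1/2}$. This is a stopping time, and
\[
\tau\le2R/\delta,\qquad -\log_2\mu_\tau\le R+\log_2(1/\delta).
\]
Given $\cF_t$, the increment of $-\log_2\mu_t$ is nonnegative and has mean $H(q_t)$. Thus $\E\sum_{t<\tau}H(q_t)=\E[-\log_2\mu_\tau]\le R+C$. Concavity of $H$ gives $H(x)\ge H(q)-C|x-q|$ on $[0,1]$. Using (\ref{bias}), Cauchy--Schwarz and (\ref{mom}), we get
\begin{equation}\label{tau}
H(q)\,\E\tau\le R+C+C\,\E[\tau\varepsilon_*]\le R+C+CR/\sqrt S\le R+C .
\end{equation}

\emph{Step 3: the waste on one day.} Given $Z$, the $L$ lower seeds are uniform on $(0,Z)$ and the $M$ upper seeds are uniform on $(Z,1)$. So $\E[W_{t+1}\mid Z]$ equals $Nf(Z)(Z-\theta_t)$ or $Ng(Z)(\theta_t-Z)$, and it is at most $NV_*|Z-\theta_t|$.

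Put $Y=K(Z)$, which is uniform on $(0,1)$, and $y_t=K(\theta_t)$. We show in the Appendix that
\begin{equation}\label{iso}
k(x)\ge\frac{N}{\sqrt{8S}}\,K(x)\,[1-K(x)].
\end{equation}
Integrating $dx=dK/k$ between $Z$ and $\theta_t$ gives
\[
N|Z-\theta_t|\le\sqrt{8S}\,\Big(\Big|\ln\frac{y_t}{Y}\Big|+\Big|\ln\frac{1-y_t}{1-Y}\Big|\Big).
\]
Now $|y_t-Y|\le\mu_t$. By (\ref{delta}), $y_t\ge K(l_t)+\delta\mu_t\ge\delta K(r_t)\ge\delta Y$, and likewise $1-y_t\ge\delta(1-Y)$. With $\gamma=\delta Y(1-Y)$, it follows that
\begin{equation}\label{day}
\E[W_{t+1}\mid Z]\le C\sqrt S\,V_*\ln(1+\mu_t/\gamma).
\end{equation}

\emph{Step 4: summing over days.} Use $\ln(1+x)\le4x^{1/4}$ in (\ref{day}), together with $\sum_t\mu_t^{1/4}\le\sum_t(1-\delta)^{t/4}\le4/\delta$. This gives
\[
\E\sum_tW_t\le C\sqrt S\;\E\big[V_*^{7/2}\,(Y(1-Y))^{-1/4}\big]\le C\sqrt S ,
\]
by Cauchy--Schwarz and (\ref{mom}).

For the time, use $\ln(1+x)\le x$ instead. An imperfect day has waste at least $1$, and $\tau$ is a function of $Z$. Hence, for $j\ge0$,
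\[
\Prob(T>\tau+1+j\mid Z)\le\sum_{t\ge\tau+j}\E[W_{t+1}\mid Z]\le\Gamma e^{-\delta j},\qquad \Gamma=\frac{CV_*}{\gamma\delta}\ge1 .
\]
Summing $\min(1,\Gamma e^{-\delta j})$ over $j$ gives $\E[(T-\tau-1)^+\mid Z]\le(2+\ln\Gamma)/\delta$. The mean of this is at most $C$, because $\ln\Gamma$ and $1/\delta$ have bounded second moments. With (\ref{tau}), the theorem follows.
\end{proof}

\section{Limits on the speed of coordination}\label{limits}

We now consider arbitrary common strategies. The bounds on the time apply already to the first perfect day, even if it occurs by luck and does not last.

\begin{theorem}\label{low}
Let $S\ge8$.

(a) Every common strategy has $\E T_0\ge R-3$ and $\E W_1\ge c\sqrt S$.

(b) Every $d$-equilibrium has
\begin{equation}
\E T_0\ge\frac{R-\log_2D}{H(q)}-C .
\end{equation}
\end{theorem}

\begin{proof}
(a) Fix a history $h$, and do not condition on its occurrence. The choices $x(\omega_i,h)$ are independent and identically distributed, so the number of them equal to A is binomial. By Stirling's formula, a binomial variable with $N$ trials takes a value $j$, with $0<j<N$, with probability at most $[\pi\min(j,N-j)]^{-1/2}$. A perfect day needs attendance $L$ or $L+1$ at A. Hence
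\begin{equation}\label{atom}
\Pi(h):=\Prob(h\text{ occurs and the next day is perfect})\le\kappa:=\frac{2}{\sqrt{\pi S}} .
\end{equation}
There are fewer than $2^t$ histories of length less than $t$, so $\Prob(T_0\le t)\le\kappa2^t$. Summing $1-\kappa2^t$ over $0\le t\le\log_2(1/\kappa)$ gives $\E T_0\ge\log_2(1/\kappa)-2\ge R-3$.

For $j=\lfloor\sqrt S/8\rfloor$, the same bound on point probabilities gives $\Prob(W_1\le j)\le(2j+2)/\sqrt{\pi(S-j)}\le0.6$. So $\E W_1\ge c\sqrt S$.

(b) We first show that equilibrium fixes the bias of the announcement. Let $h$ have probability $P(h)>0$. Let $n$ be the attendance at A on the next day, and put $q(h)=\Prob(n\le L\mid h)$.

Consider the following deviation by agent $i$. If $h$ occurs and her strategy says A, she goes to B. On all later days she again plays $x(\omega_i,\cdot)$. Let $E_i$ be the event that $h$ occurs and her strategy says A, and let $n$ still denote the attendance without the deviation. On $E_i$ there are three cases.
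\begin{itemize}
\item If $n\le L$, she gives up $1-q$, and the announcement is unchanged.
\item If $n\ge L+2$, she gains $q$, and the announcement is unchanged.
\item If $n=L+1$, she gets nothing that day either way, and her objective falls by at most $D-1$ on later days.
\end{itemize}
In the first two cases all later days are unaffected. The equilibrium condition therefore gives
\[
q\,\Prob(E_i,\,n\ge L+2)\le(1-q)\,\Prob(E_i,\,n\le L)+(D-1)\,\Prob(E_i,\,n=L+1).
\]
Sum over $i$. When $h$ occurs, exactly $n$ of the events $E_i$ occur. Dividing by $L+2$, we obtain
\[
q\,\Prob(h,\,n\ge L+2)\le(1-q)\,\Prob(h,\,n\le L)+(D-1)\,\Pi(h).
\]
The probability on the left is at least $P(h)(1-q(h))-\Pi(h)$. It follows that $q-q(h)\le D\,\Pi(h)/P(h)$. The deviation from B to A gives the same bound on $q(h)-q$. With (\ref{atom}),
\begin{equation}\label{odds}
|q(h)-q|\le D\kappa/P(h).
\end{equation}

Next we count information. Let $P_t$ and $q_t$ be the values of $P(h)$ and $q(h)$ at the actual history of the first $t$ days. Put $m=\min(q,1-q)$ and $\lambda=2D\kappa/m$. If $\lambda\ge1$, the claimed bound is negative for a suitable $C$, so assume $\lambda<1$. Let $\sigma$ be the first $t$ with $P_t\le\lambda$.

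For $t<\sigma$, (\ref{odds}) gives $|q_t-q|\le m\lambda/(2P_t)\le m/2$. Hence $P_{t+1}\le(1-m/2)P_t$. It follows that $\sigma$ is bounded, and that
\begin{equation}\label{geom}
\sum_{t<\sigma}\Big(\frac{\lambda}{P_t}\Big)^{1/2}\le C,\qquad \sigma-t-1\le\frac2m\ln\frac{P_t}{\lambda}\quad\text{for }t<\sigma .
\end{equation}
Concavity gives $H(q_t)\le H(q)+C|q_t-q|$, and $\sum_{t<\sigma}|q_t-q|\le C$ by (\ref{geom}). Therefore
\begin{equation}\label{sigma}
\log_2\frac1\lambda\le\E[-\log_2P_\sigma]=\E\sum_{t<\sigma}H(q_t)\le H(q)\,\E\sigma+C .
\end{equation}

Finally, a perfect day is unlikely to come long before $\sigma$. By (\ref{atom}), day $t+1$ is perfect with conditional probability at most $\kappa/P_t\le\lambda/P_t$, given the first $t$ announcements. Using (\ref{geom}) and $x\ln(1/x)\le\sqrt x$, we get
\[
\E(\sigma-T_0)^+\le\E\sum_{t<\sigma}\one\{W_{t+1}=0\}\,\frac2m\ln\frac{P_t}{\lambda}
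\le\frac2m\,\E\sum_{t<\sigma}\frac{\lambda}{P_t}\ln\frac{P_t}{\lambda}\le C .
\]
So $\E T_0\ge\E\sigma-C$. Since $\log_2(1/\lambda)\ge R-\log_2D-C$, the claim follows from (\ref{sigma}).
\end{proof}

Agents who ignore their own interests can use the thresholds for $q=1/2$, whatever the actual rewards. Theorems \ref{eq}--\ref{low} therefore give, for fixed $q$ and $d$ as $S\to\infty$,
\begin{equation}\label{main}
\inf_{\text{common strategies}}\E T=\frac{\log_2S}{2}+O(1),\qquad
\inf_{d\text{-equilibria}}\E T=\frac{\log_2S}{2H(q)}+O(1).
\end{equation}
In the standard MG both are $\frac12\log_2N+O(1)$. The waste is also optimal in order. The bisection rule wastes, over all time, only a constant multiple of what every common strategy wastes on the first day.

\section{Sharing the losses}\label{fair}

In the trapping state of \cite{dsc,sd}, $M+1$ agents lose for ever. Under the bisection rule this happens to just one agent, and the role can be passed around at little cost.

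Divide time into blocks of lengths $\ell_j=\lceil e^{\sqrt j}\rceil$, $j=1,2,\dots$. In the \emph{restarted rule}, the agents begin the bisection rule afresh in each block, with new seeds.

\begin{theorem}\label{share}
Consider the standard MG with $N=2M+1\ge17$.

(a) Under the bisection rule, almost surely, one agent never wins, $M$ agents win with limiting frequency $Z$, and $M$ agents win with limiting frequency $1-Z$. Here $\E(Z-\frac12)^2=1/(4(N+2))$.

(b) The restarted rule is horizon-free. Its expected waste in the first $t$ days is at most $C\sqrt N(1+\ln^2t)$. Almost surely, every agent wins with limiting frequency $M/N$.
\end{theorem}

\begin{proof}
(a) The agent with seed $Z$ always stays inside the interval, so she never wins. The $M$ agents with lower seeds eventually stay in A, and the other $M$ in B. Since $I_t$ shrinks to $Z$, (\ref{rule2}) shows that $q_t/(1-q_t)\to g(Z)/f(Z)=Z/(1-Z)$, that is, $q_t\to Z$. By the strong law for bounded martingale differences, A wins with limiting frequency $Z$. The variance is that of the Beta$(M+1,M+1)$ distribution.

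(b) Within a block, the others' behaviour depends only on their new seeds and on the announcements in that block. The new seeds are independent of everything Alice has seen before. So Theorem \ref{eq}(a) applies to each block, and the rule is horizon-free.

At most $1+\ln^2t$ blocks have begun by day $t$, and Theorem \ref{up} bounds the expected waste in each. Moreover, the waste in a block is at most what it would be if the block never ended. These upper bounds are independent and identically distributed with finite mean. So the waste up to day $t$ is almost surely $O(\ln^2t)$, and the total number of wins is $Mt-o(t)$.

It remains to compare two agents. The differences between their numbers of wins in successive blocks are independent, have mean zero, and are bounded in size by the block lengths. Let $t_j=\ell_1+\dots+\ell_j$. Each of the last $\lfloor\sqrt j\rfloor$ terms is at least $\ell_j/(2e)$, so $t_j\ge c\sqrt j\,\ell_j$. Also $\sum_{i\le j}\ell_i^2\le\ell_jt_j$. By Hoeffding's inequality, the difference at time $t_j$ exceeds $\xi t_j$ in size with probability at most $2\exp(-c\xi^2\sqrt j)$. This is summable for every $\xi>0$, and $\ell_{j+1}/t_j\to0$. By the Borel--Cantelli lemma, the difference up to day $t$ is almost surely $o(t)$. Each agent therefore has the share $1/N$ of all wins.
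\end{proof}

\section{Discussion}\label{disc}

An agent who changes her choice in the MG may change the announcement, and with it the future behaviour of everyone else. One would expect a far-sighted agent to exploit this. Lemma \ref{key} explains why she cannot. A win in A after a given history requires the same event in the others' seeds however she behaved earlier, and the rule already collects all of that event. So the condition that prevents cheating tomorrow also prevents it on every later day.

The same condition sets the speed. Selfish agents move until the chance that each side wins matches the odds offered by the rewards. With equal rewards the announcement is then nearly a fair coin, and this is also the most informative announcement possible. With unequal rewards it is a biased coin, and Eq.~(\ref{main}) gives the resulting delay.

Our results assume that the agents maximize expected payoffs, make no mistakes, and share the rule. We have not shown how they would learn it. The restarts of Section \ref{fair} give equality only in the long run, since one agent still loses throughout each block.

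Three questions seem natural. When the attendance is announced, Alice learns more about $a$ and $b$, and Lemma \ref{key} no longer limits her. We do not know whether that game has a horizon-free equilibrium with the $\log\log N$ speed of \cite{dsc}. Secondly, Theorem \ref{low}(b) weakens when $D$ grows like a power of $S$, and such patient agents might overcome the factor $1/H(q)$. Finally, our proof uses the ordering of the seeds on a line, and a different idea seems necessary for three or more restaurants.

\appendix*
\section{Estimates for the order statistic}

The variable $Z$ has the Beta$(L+1,M+1)$ distribution. For integers $1\le j\le L$,
\[
\E Z^{-j}=\prod_{i=0}^{j-1}\frac{N-i}{L-i},\qquad \E Z^{j}=\prod_{i=1}^{j}\frac{L+i}{N+i}.
\]
Hence
\[
\E f(Z)^j\le\prod_{i=0}^{j-1}\frac{L}{L-i},\qquad \E f(Z)^{-j}\le\prod_{i=1}^{j}\frac{L+i}{L}.
\]
For $j=8$ and $L\ge8$, both products are bounded by an absolute constant. Also $\E f(Z)=1$ and $\E f(Z)^2\le L/(L-1)$, so $\E(f(Z)-1)^2\le1/(L-1)$. The same bounds hold for $g$, with $M$ in place of $L$. Thus $\E V^8\le C$ and $\E\varepsilon^2\le C/S$, as used in (\ref{mom}).

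To prove (\ref{iso}), put $\psi(y)=k(K^{-1}(y))$ for $0\le y\le1$. Its derivative is $k'/k=L/x-M/(1-x)$, evaluated at $x=K^{-1}(y)$. This is decreasing, so $\psi$ is concave, as it is for every log-concave density. A nonnegative concave function on $[0,1]$ satisfies
\[
\psi(y)\ge\min(y,1-y)\max\psi\ge y(1-y)\max\psi .
\]
Finally, Stirling's formula gives
\[
\max\psi=k\Big(\frac{L}{L+M}\Big)\ge N\sqrt{\frac{L+M}{8LM}}\ge\frac{N}{\sqrt{8S}},
\]
and (\ref{iso}) follows.

\end{document}
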